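# Learning Minimum Volume Sets for Trees and Nested Products of Trees in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given samples from an arbitrary distribution on $[0,1]^d$, empirical risk minimization finds a set of mass at least $\alpha-\epsilon$ that is no larger than any set of mass $\alpha$ in a given class. For decision trees, the algorithm of Scott and Nowak takes time exponential in $d$. We obtain the same guarantee, with no loss in Lebesgue volume, in quasi-polynomial time. The comparison sets are formed by alternating Cartesian products with disjoint unions of at most $s$ terms, along a known hierarchy of feature groups of fixed height $h$. Height one needs no structural knowledge and includes every axis-parallel decision tree with $s$ leaves. Height two already includes sets whose mass and volume can be matched only by exponentially many boxes. At constant confidence, the estimator uses $\exp(O_h(\log^{h+1}(ds/\epsilon)))$ samples and real arithmetic operations. Its output need not belong to the comparison class. For each $h$, with $s=d$ and constant $\epsilon$, statistical query algorithms require an exponent of the same order.

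## 1 Introduction

Let $P$ be a probability measure on $[0,1]^d$, let $\mu$ be Lebesgue measure, and let $\mathcal G$ be a class of sets. The minimum volume at mass $\alpha\in(0,1)$ is
$$\mu_{\mathcal G,\alpha}=\inf\{\mu(G):G\in\mathcal G,\ P(G)\ge\alpha\}.$$
Scott and Nowak [2005] showed that when $\mathcal G$ has finite VC dimension, a rule modeled on empirical risk minimization (MV-ERM) returns, with high probability, a set $\widehat G$ satisfying
$$P(\widehat G)\ge\alpha-\epsilon\qquad\text{and}\qquad\mu(\widehat G)\le\mu_{\mathcal G,\alpha}.\tag{1}$$
Their main example is the class of dyadic decision trees. With $n$ samples and $L$ splits per coordinate, their exact algorithm takes about $n^2dL^d$ operations. They suggest that their methods share the computational limits of empirical risk minimization in classification.

This paper asks when (1) can be achieved efficiently in high dimension, with no assumption on $P$. The difficulty is that $\mu_{\mathcal G,\alpha}$ can be exponentially small, so an additive bound on the volume says nothing. Moreover, the data outside the best set are arbitrary, and the data inside it need not be spread over it.

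We achieve (1) in quasi-polynomial time for decision trees. We also show that the guarantee survives any fixed number of rounds of Cartesian products and disjoint unions, provided the grouping of the features is known. Products are the hard step, since losing a constant factor on each of $d$ factors would lose an exponential factor in all.

The method adds factors one at a time and fits a density to the data at each step. If the fitted density overlaps the unknown set, its conditional densities locate that set well enough to place its indicator near a small linear space. If it does not, the data in the set can be covered by much less volume than the set itself uses. This saving pays for starting afresh at the next factor.

Section 2 states the main theorem, with examples and a lower bound. Section 3 introduces the summary of $P$ that the algorithm maintains. Section 4 shows how to compute this summary for a product, and Section 5 converts it to a set estimate. Section 6 concludes. The longer proofs are in the appendices.

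### 1.1 Previous work

The statistical theory of minimum volume sets was developed by Polonik [1997] and Scott and Nowak [2005], among others. The closest computational results for arbitrary $P$ are those of Gao et al. [2025a,b]. In polynomial time they compete with balls, and unions of a constant number of balls, within a volume factor $\exp(d^{1/2+o(1)})$. They also compete with ellipsoids of condition number $\beta$ within a factor $O(\beta)^{\gamma d}$, while multiplying the missed mass by $O(1/\gamma)$. Their work demonstrates the value of letting the estimate leave the comparison class. We know of no published algorithm achieving (1) for trees with $d$ leaves in time subexponential in $d$.

Quasi-polynomial algorithms are known when $P$ itself has tree-like structure. De et al. [2015] learn the uniform distribution on the satisfying assignments of a DNF formula. Chen and Moitra [2019] learn mixtures of $k$ subcubes in time $O_k(d^{O(\log k)})$ at constant accuracy. Goel et al. [2024] use spectral outlier removal to handle decision trees under arbitrary test distributions, with additive errors under the reference measure.

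Several ingredients below are borrowed.

- Lemma 2(a) uses the optimality condition for maximum likelihood over a convex class [Lindsay, 1983], in the manner of Bell and Cover [1980].
- Sweeping through tensor factors while enlarging and trimming a subspace goes back to Landau et al. [2015].
- Bakshi et al. [2025] combine such a sweep with a low-order expansion around a nearby product state. We use that expansion in Lemma 3.
- Gatmiry et al. [2024] alternate rough localization with low-degree approximation to learn Gaussian mixtures.

Our contribution is an invariant that holds for arbitrary data, measures error relative to the volume of the unknown set, and passes through both products and disjoint unions.

### 1.2 Connection to classification

The classification analogue of (1) is agnostic learning under an arbitrary distribution. For that problem we know of no quasi-polynomial algorithm even for a single Boolean box. Diakonikolas et al. [2025] give one running in time $2^{\tilde O(d^{1/3})}$ at constant accuracy. In minimum volume set estimation, one of the two classes is the known product measure $\mu$, and our algorithm relies on this throughout.

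### 1.3 Notation

Inner products and norms of functions are those of $L^2(\mu)$. For functions and sets involving only some coordinates, $P$ and $\mu$ denote the corresponding marginals. A *subdensity* is a nonnegative function with integral at most one. An *elementary tensor* $u_1\otimes\cdots\otimes u_k$ is a product of functions of disjoint groups of coordinates.

Real arithmetic, square roots, comparisons and uniform random draws have unit cost. Diagonalizing a symmetric matrix has cost polynomial in its size. Every subroutine uses fresh samples from $P$.

We use two standard facts [Devroye et al., 1996]. First, on a class of VC dimension $V$, empirical and true probabilities are uniformly within $\kappa$ of each other with probability $1-\delta$, given $\mathrm{poly}(V,1/\kappa,\log(1/\delta))$ samples. Second, the sets $\{\varphi>0\}$, with $\varphi$ in a vector space of dimension $V$, have VC dimension at most $V$.

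## 2 Minimum Volume Sets and Nested Products

A *hierarchy* $\mathcal T$ is a rooted tree whose leaves are the $d\ge2$ coordinates and whose internal nodes have at least two children. We identify each node with the set $J$ of coordinates below it.

**Definition 1.** For an integer $s\ge1$, define classes $\mathcal G_J$ of subsets of $[0,1]^J$ as follows.

- If $J$ is a leaf, $\mathcal G_J$ consists of the unions of at most $s$ intervals.
- If $J$ has children $J_1,\dots,J_k$, then $\mathcal G_J$ consists of the unions of at most $s$ pairwise disjoint sets of the form $G_1\times\cdots\times G_k$, with $G_b\in\mathcal G_{J_b}$.

The class at the root is denoted $\mathcal G(\mathcal T,s)$.

These sets are continuous versions of structured, deterministic, decomposable circuits [Pipatsrisawat and Darwiche, 2008].

**Theorem 1.** *Fix $h\ge1$. There is a randomized algorithm that takes a hierarchy $\mathcal T$ of height at most $h$, an integer $s$, numbers $\alpha,\epsilon,\delta\in(0,1)$, and independent samples from any distribution $P$ on $[0,1]^d$. With probability at least $1-\delta$, it returns a set $\widehat G$ with*
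$$P(\widehat G)\ge\alpha-\epsilon\qquad\text{and}\qquad\mu(\widehat G)\le\mu_{\mathcal G(\mathcal T,s),\alpha}.$$
*The sample size, the running time, and the time to test membership in $\widehat G$ are at most*
$$\exp\big(C_h\log^{h+1}N\big),\qquad N=\frac{ds}{\epsilon}\log\frac3\delta,$$
*where $C_h$ depends only on $h$. The set $\widehat G$ need not belong to $\mathcal G(\mathcal T,s)$.*

The proof occupies Sections 3 to 5. The cost does not depend on the optimal volume or on any side length, and $P$ need not have a density. If mass $\alpha$ is required exactly and $\alpha+\epsilon<1$, running the algorithm at level $\alpha+\epsilon$ gives volume at most $\mu_{\mathcal G(\mathcal T,s),\alpha+\epsilon}$.

### 2.1 Example: Decision Trees

There is only one hierarchy of height one. Its class contains every union of $s$ disjoint axis-parallel boxes, and hence every decision tree with $s$ leaves and arbitrary split points. Theorem 1 competes with all these trees in time $N^{O(\log N)}$. For trees of polynomial size and inverse polynomial $\epsilon$ and $\delta$, this is $d^{O(\log d)}$.

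### 2.2 Example: Products of Trees

Suppose the features come in known groups, such as the readings of different sensors. This is a hierarchy of height two. Its class contains every set that requires each group to pass its own $s$-leaf decision tree, and every disjoint union of $s$ such sets.

Unions of few boxes cannot compete with this class. Group the coordinates in pairs, let $C=[0,\frac12)^2\cup[\frac12,1]^2$, and let $P$ be uniform on $C^{d/2}$. Theorem 1 with $s=2$ gives volume at most $2^{-d/2}$.

Each coordinate is uniform under $P$. A rectangle of mass $m$ in one pair therefore has both sides at least $m$. By independence of the pairs, a box of mass $m$ in $[0,1]^d$ has volume at least $m^2$. So any union of $\ell$ boxes with mass $\alpha$, disjoint or not, has volume at least $(\alpha/\ell)^2$. Even $2^{d/10}$ boxes lose an exponential factor.

### 2.3 A Lower Bound at Every Height

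A statistical query algorithm [Kearns, 1998] accesses $P$ by choosing functions $\varphi$ with values in $[-1,1]$. It receives $\mathbf E_P\varphi$ up to an error of at most $\zeta$, the tolerance.

**Theorem 2.** *Fix $h\ge1$. For all large $d$ there is a hierarchy $\mathcal T$ of height $h$ with the following property, where $\mathcal G=\mathcal G(\mathcal T,d)$. Suppose an algorithm makes at most $Q$ statistical queries of tolerance $\zeta$. Suppose that for every $P$, with probability at least $1/2$, it returns a set of mass at least $0.8$ and volume at most $1.2\,\mu_{\mathcal G,0.9}$. Then*
$$Q/\zeta^2\ge\exp\big(c_h\log^{h+1}d\big),$$
*where $c_h>0$ depends only on $h$.*

The proof, in Appendix E, adapts the parity argument of Blum et al. [1994]. The power of the logarithm agrees with Theorem 1 at every height. The bound concerns statistical query algorithms only, whereas the algorithm of Theorem 1 uses samples.

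## 3 Sketches

### 3.1 The Grid

Set
$$\gamma=\frac{\epsilon}{10},\qquad\beta=\min\Big\{\frac{\gamma}{2ds^{h+1}},\ \frac{\gamma^2}{\log(5/\delta)}\Big\}.$$
Draw $N^{O_h(1)}$ samples and cut each axis at $0$, $1$ and the sample coordinates. Call the open intervals between consecutive cuts *gaps*, and products of gaps *cells*. By uniform convergence for intervals, with probability at least $1-\delta/5$ every gap has marginal mass at most $\beta$. We assume this from now on.

Let $Z$ be the union of the coordinate hyperplanes through the cuts. It has volume zero and will be included in the estimate. A *step function* is a function that is constant on each cell.

Define $\mathcal G'$ as in Definition 1, but with arbitrary unions of gaps at the leaves. This class is finite. Let $G^*$ minimize $\mu$ among the sets $G'\in\mathcal G'$ with $P(G'\cup Z)\ge\alpha-\gamma$. Then
$$\mu(G^*)\le\mu_{\mathcal G(\mathcal T,s),\alpha}.\tag{2}$$
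To see this, take $G\in\mathcal G(\mathcal T,s)$ with $P(G)\ge\alpha$. Replace each leaf set in its construction by the union of the gaps it contains. This preserves disjointness and gives a subset $G'\in\mathcal G'$. A point of $G\setminus(G'\cup Z)$ has a coordinate in a gap containing an endpoint of a leaf interval. There are at most $2ds^{h+1}$ such endpoints, so these points have mass at most $\gamma$.

### 3.2 The Invariant

Throughout, $W$ denotes a nonzero linear space of step functions that vanish off the cells, and $q$ denotes a step subdensity.

**Definition 2.** Let $G$ be a union of cells. The pair $(W,q)$ is a *$\tau$-sketch* of $G$ if there are a union of cells $G^\circ\subset G$ and a function $w\in W$ such that
$$\|w-1_{G^\circ}\|^2\le\tau\mu(G),\tag{3}$$
$$P\big((w-1_G)^2>\tau\mu(G)\,q\big)\le\tau.\tag{4}$$

Condition (3) says that $w^2$ uses little more volume than $G$. Condition (4) says that $w$ imitates $1_G$ on most of the data, except where $q$ is much larger than $1/\mu(G)$. That region is cheap to cover. The algorithm computes only $W$ and $q$. It never learns $G$, $G^\circ$ or $w$.

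**Lemma 1.** *If $(W,q)$ is a $\tau$-sketch of each of at most $s$ disjoint sets, then it is an $s\tau$-sketch of their union.*

*Proof.* Add the functions $w$ and take the union of the sets $G^\circ$. Apply $(\sum_ie_i)^2\le s\sum_ie_i^2$ to the errors in (3) and (4), and use the union bound. Volumes add by disjointness. □

Call $W$ *explicit* if we can evaluate an orthonormal basis $\psi=(\psi_i)$ of $W$ at any point, and can sample from the density $u^2$ for any unit vector $u\in W$. The *cost* of $W$ is the maximum of its dimension and the running times of these two routines. The cost of a pair $(W,q)$ also includes the time to evaluate $q$.

In an explicit space we can sample from $\psi^\top M\psi$ whenever $M\succeq0$ has trace one, by diagonalizing $M$.

## 4 Sketching a Cartesian Product

The following theorem is the core of the paper.

**Theorem 3.** *There is an absolute constant $C$ for which the following holds. Let $k\ge2$ and $0<\tau\le1/2$. Let $(W_b,q_b)$, $b=1,\dots,k$, be explicit pairs of cost at most $D$ on disjoint groups of coordinates. An algorithm computes an explicit pair $(W,q)$ on the union of the groups. Its sample size, its running time and the cost of its output are at most*
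$$(kD)^{O(\log(k/\tau))}\log^{O(1)}(3/\delta).$$
*Fix any sets $G_b$ such that $(W_b,q_b)$ is a $(\tau/k)^C$-sketch of $G_b$. With probability at least $1-\delta$, the pair $(W,q)$ is a $\tau$-sketch of $G_1\times\cdots\times G_k$.*

### 4.1 Fitting Densities

The first subroutine turns bounds in $L^2(\mu)$ into pointwise bounds on most of the data. Its loss $A$ does not depend on the dimension of the space.

**Lemma 2.** *Let $U$ be an explicit space with basis $\psi$, let $\kappa,\eta\in(0,1)$, and put $A=4/\kappa$. One can compute a probability density $f=\psi^\top M\psi$, with $M\succeq0$, and a step subdensity $g$. With probability at least $1-\delta$, they satisfy the following for all $v\in U$ and $\lambda>0$:*

*(a) $P\big(v^2>A\|v\|^2f\big)\le\kappa$;*

*(b) $P\big(f\ge\lambda\ \text{ and }\ v^2>A\,(\|v1_{\{f\ge\lambda\}}\|^2+3\eta\|v\|^2)\,g\big)\le2\kappa$.*

*The sample size, running time and evaluation time are polynomial in the cost of $U$, $1/\kappa$, $1/\eta$ and $\log(1/\delta)$.*

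The proof is in Appendix A.

### 4.2 Compressing a Tensor Space

Any nonzero subspace of $W_1\otimes\cdots\otimes W_k$ given by a spanning list of elementary tensors is explicit. Its cost is polynomial in $k$, $D$ and the length of the list.

Indeed, inner products of elementary tensors factor, so we can compute an orthonormal basis. Now let $f$ be a density that is a sum of squares of functions in the subspace. Fix the groups before $b$ and integrate out the groups after $b$. The result is a computable positive semidefinite quadratic form in the basis of $W_b$. Thus we can evaluate and sample each conditional density $f(x_b\mid x_1,\dots,x_{b-1})$, and so we can sample from $f$.

**Lemma 3.** *Let $f$ be such a density on $j\le k$ of the groups, and let $\omega,\eta\in(0,1/2]$. One can compute a nonzero space $Y\subset\bigotimes_bW_b$ spanned by at most*
$$\lceil4\omega^{-2}\log(2/\delta)\rceil\,(kD+1)^t$$
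*elementary tensors, where $t=O(\log(1/(\omega\eta)))$. The running time is polynomial in this number and the length of the description of $f$.*

*Fix nonnegative step functions $e_b$ of unit norm, each within $\eta/(2k)$ of a unit vector of $W_b$, such that $\langle\sqrt f,\bigotimes_be_b\rangle\ge\omega$. With probability at least $1-\delta$, the distance from $\bigotimes_be_b$ to $Y$ is at most $\eta$.*

The proof is in Appendix B. The bound on the size of $Y$ does not depend on $f$, so the dimension does not accumulate as factors are added.

### 4.3 The Algorithm

Set
$$\kappa=\frac{\tau}{4k^2},\quad A=\frac4\kappa,\quad\eta=\frac{\tau}{6144\,k^3A^2},\quad\omega=\frac{\eta}{\sqrt{8A}},\quad\sigma=\frac{\eta^3}{16k^2}.\tag{5}$$
Choose $C$ so that $(\tau/k)^C\le\sigma$ always holds.

For an interval of indices $I=[a,b]$, write $I^-=[a,b-1]$. For the empty interval, let $Y_\emptyset$ be the constants and let $f'_\emptyset=1$. For each $a\le k$, and for $b=a,\dots,k$ in order, carry out the following steps with $I=[a,b]$.

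1. Form $U_I=Y_{I^-}\otimes W_b$.
2. Apply Lemma 2 to $U_I$ to obtain $f_I$ and $g_I$.
3. Apply Lemma 3 to $f_I$ to obtain $Y_I$.
4. Apply Lemma 2 to $U_I+Y_I$, and call the resulting probability density $f'_I$.
5. Put $c_I=\frac13\big(f'_I+g_I+f'_{I^-}\otimes q_b\big)$.

Each call is made with failure probability $\delta/(3k^2)$. Finally, define $Q_{k+1}=1$ and, for $a=k,\dots,1$,
$$Q_a=\frac1k\sum_{b=a}^kc_{[a,b]}\otimes Q_{b+1}.\tag{6}$$
Return $W=Y_{[1,k]}$ and $q=Q_1$.

Each $Q_a$ is a subdensity by induction, and (6) evaluates all of them at a point from the $O(k^2)$ values $c_I$. The resource bounds of Theorem 3 follow from Lemmas 2 and 3. Appendix C proves that the output is a sketch.

## 5 From a Sketch to a Set

**Proposition 1.** *Given an explicit $(\gamma/16)^2$-sketch of $G^*$, one can compute a set $\widehat G$ such that, with probability at least $1-3\delta/5$,*
$$P(\widehat G)\ge\alpha-\epsilon\qquad\text{and}\qquad\mu(\widehat G)\le\mu(G^*).$$
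*The sample size, running time and membership time are polynomial in the cost of the sketch, the number of gaps, and $N$.*

The proof, in Appendix D, solves a semidefinite relaxation of MV-ERM and rounds the solution.

*Proof of Theorem 1.* Assign the accuracy $(\gamma/16)^2$ to the root of $\mathcal T$. If a node has accuracy $\tau$, assign $(\tau/(sd))^C$ to its children. All accuracies are then at least $N^{-O_h(1)}$.

At a leaf, let $W$ be the span of the gap indicators and let $q=1$. This pair is explicit, and it is a $0$-sketch of every union of gaps. At an internal node of accuracy $\tau$, apply Theorem 3 to the pairs of its children, with accuracy $\tau/s$ and failure probability $\delta/(5ds^h)$.

At most $ds^h$ product sets occur in the construction of $G^*$, and they are fixed once the grid is fixed. Apply Theorem 3 and Lemma 1 from the leaves upward. With probability at least $1-\delta/5$, the pair at each node sketches every set formed at that node, to the accuracy assigned there. In particular, the root pair sketches $G^*$. Proposition 1 and (2) give the guarantee, with total failure probability at most $\delta$.

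Let $D_j\ge N$ bound the costs and running times at nodes of height at most $j$. We may take $\log D_0=O_h(\log N)$, and Theorem 3 gives $\log D_j=O_h(\log N)\log D_{j-1}$. Hence $\log D_h=O_h(\log^{h+1}N)$. □

## 6 Conclusions

For decision trees, the distribution free guarantee of MV-ERM can be obtained in quasi-polynomial time. The same holds for nested products and disjoint unions along a known hierarchy of fixed height. Each level adds one logarithm to the exponent, and this increase is unavoidable for statistical query algorithms.

The result concerns complexity, and the constants are far from practical. The estimator also uses quasi-polynomially many samples, where MV-ERM needs only polynomially many. We do not know whether this is necessary. Overlapping unions and unknown hierarchies are not covered by the proof.

## A Proof of Lemma 2

We first prove a matrix statement.

**Claim.** *Let $\Phi(x)$ be a positive semidefinite $m\times m$ matrix for each $x$. Using $\mathrm{poly}(m,1/\kappa,\log(1/\delta))$ samples, operations and evaluations of $\Phi$, one can find $M\succeq0$ of trace one such that, with probability at least $1-\delta$,*
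$$P\big(\xi^\top\Phi\xi>A|\xi|^2\operatorname{tr}(M\Phi)\big)\le\kappa\quad\text{for all }\xi\in\mathbb R^m.\tag{7}$$

*Proof.* Draw $n$ samples and put $\Phi_i=\Phi(X_i)$. Ignore those with $\Phi_i=0$, which never lie in the event in (7). If none remain, any $M$ satisfies the empirical bound below. Otherwise let $\mathcal L(M)$ be the average of $\log\operatorname{tr}(M\Phi_i)$ over the remaining points.

Start with $M$ equal to the average of the projections onto one top eigenvector of each $\Phi_i$. Then $\operatorname{tr}(M\Phi_i)\ge\|\Phi_i\|_{\rm op}/n$, so $\mathcal L(M)$ is within $\log n$ of its maximum.

Suppose the average of $\Phi_i/\operatorname{tr}(M\Phi_i)$ has a unit eigenvector $\xi$ with eigenvalue above $2$. Replace $M$ by $(1-\rho)M+\rho\xi\xi^\top$, where $\rho=1/(8n)$. To bound the gain, scale the numbers $\xi^\top\Phi_i\xi/\operatorname{tr}(M\Phi_i)$ down to numbers $z_i$ with average exactly $2$. Then $0\le z_i\le2n$, and the average of $(z_i-1)^2$ is at most $4n$. Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, the step increases $\mathcal L$ by at least
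$$\rho-4n\rho^2=\frac1{16n}.$$

So after at most $16n\log n$ steps, no such eigenvector exists. Markov's inequality then bounds the empirical probability of each event in (7) by $2/A=\kappa/2$. These events have the form $\{\operatorname{tr}(B\Phi)>0\}$, a class of VC dimension at most $m^2$. Uniform convergence to within $\kappa/2$ finishes the proof. □

For (a), apply the claim to $\Phi=\psi\psi^\top$. Since $\int\Phi\,d\mu$ is the identity matrix $\mathrm{Id}$, the function $f=\operatorname{tr}(M\Phi)$ is a probability density.

For (b), draw fresh samples and put $\lambda_i=f(X_i)$. By uniform convergence for intervals, we may assume that $f(X)$ has probability at most $\kappa$ of falling in any given interval that contains no $\lambda_i$. Let
$$\Gamma_i=\int_{\{f\ge\lambda_i\}}\psi\psi^\top d\mu.$$
Under the density $|\psi|^2/\dim U$, which we can sample, $\Gamma_i$ is the mean of a random matrix with entries bounded by $\dim U$. By Hoeffding's inequality we can estimate every $\Gamma_i$ to within $\eta$ in operator norm. Adding $2\eta\,\mathrm{Id}$ gives matrices satisfying
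$$\Gamma_i+\eta\,\mathrm{Id}\preceq\widehat\Gamma_i\preceq\Gamma_i+3\eta\,\mathrm{Id}.$$
Apply the claim to the block diagonal matrix
$$\Phi=\bigoplus_i1_{\{f\ge\lambda_i\}}\,\widehat\Gamma_i^{-1/2}\psi\psi^\top\widehat\Gamma_i^{-1/2},$$
and let $g=\operatorname{tr}(M\Phi)$ for the resulting $M$. Since $\int\Phi\,d\mu\preceq\mathrm{Id}$, this is a subdensity.

Fix $v=\xi^\top\psi$ and $\lambda$. If no $\lambda_i$ is at least $\lambda$, then $P(f\ge\lambda)\le\kappa$ and (b) holds. Otherwise take the least $\lambda_i\ge\lambda$, so that $P(\lambda\le f<\lambda_i)\le\kappa$. Use (7) with the vector equal to $\widehat\Gamma_i^{1/2}\xi$ in block $i$ and zero elsewhere. Its quadratic form is $v^21_{\{f\ge\lambda_i\}}$, and its squared length is at most $\|v1_{\{f\ge\lambda\}}\|^2+3\eta\|v\|^2$. This proves (b).

Each of the four random stages is run with failure probability $\delta/4$. The bound $\int g\,d\mu\le1$ is part of the success event. □

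## B Proof of Lemma 3

Number the groups $1,\dots,j$. For $x$ with $f(x)>0$, let $\nu_b^x=f(\,\cdot\mid x_1,\dots,x_{b-1})$ be the conditional density of group $b$. Put
$$H=4\log(2/\omega)+1,\qquad t=\lceil\log_2(4e^H/\eta^2)\rceil.$$

**Construction.** Draw $\lceil4\omega^{-2}\log(2/\delta)\rceil$ points $x$ from $f$. For each $x$ and $b$, compute $y_b^x\in W_b$ within $1/(2k)$ of the orthogonal projection of $\sqrt{\nu_b^x}$ on $W_b$. This is done by sampling. For a basis function $\psi_i$ of $W_b$, the coefficient $\langle\sqrt{\nu_b^x},\psi_i\rangle$ is the mean of a variable bounded by one under the density $(\nu_b^x+\psi_i^2)/2$. Polynomially many draws make all the estimates accurate with probability $1-\delta/2$.

Let $L_b^x$ be a one-dimensional subspace of $W_b$ containing $y_b^x$. Define $Y$ as the sum of the spaces
$$\bigotimes_{b\in S}W_b\otimes\bigotimes_{b\notin S}L_b^x$$
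over the drawn points $x$ and all index sets $S$ with $|S|\le t$. It is spanned by the stated number of elementary tensors.

**One drawn point locates the product.** Write $e=\bigotimes_be_b$ and $m_b(x)=\langle\sqrt{\nu_b^x},e_b\rangle\in[0,1]$, and let $m=\prod_bm_b$. On the cells where $fe>0$, all the $m_b$ are positive and
$$\frac{\sqrt{f(x)}\,e(x)}{m(x)}=\prod_b\frac{\sqrt{\nu_b^x(x_b)}\,e_b(x_b)}{m_b(x)}.$$
Since $m_b$ depends only on $x_1,\dots,x_{b-1}$, integrating from the last group to the first shows that this function has integral at most one. With $E=\{m\ge\omega/2\}$, Cauchy–Schwarz gives
$$\omega\le\langle\sqrt f,e\rangle\le\frac\omega2+\int_E\sqrt f\,e\,d\mu\le\frac\omega2+\Big(\int_Ef\,d\mu\Big)^{1/2}.$$
Thus $E$ has probability at least $\omega^2/4$ under $f$. With probability at least $1-\delta/2$, some drawn point $x$ lies in $E$. For that point,
$$\sum_b\big\|e_b-\sqrt{\nu_b^x}\big\|^2=2\sum_b(1-m_b)\le-2\log m\le2\log(2/\omega).$$

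**Truncation.** Let $\hat e_b\in W_b$ be a unit vector within $\eta/(2k)$ of $e_b$. Projection on $W_b$ is a contraction that fixes $\hat e_b$, so
$$\|\hat e_b-y_b^x\|\le\big\|e_b-\sqrt{\nu_b^x}\big\|+1/k.$$
Hence the numbers $p_b=\operatorname{dist}(\hat e_b,L_b^x)^2$ have sum at most $H$.

Split each $\hat e_b$ into its components along and orthogonal to $L_b^x$, and expand $\bigotimes_b\hat e_b$. The terms are mutually orthogonal. The term that uses the orthogonal component exactly on $S$ has squared norm $\prod_{b\in S}p_b\prod_{b\notin S}(1-p_b)$, and it lies in $Y$ if $|S|\le t$. Weighting each remaining term by $2^{|S|-t}\ge1$ bounds their total squared norm by
$$2^{-t}\prod_b(1+p_b)\le2^{-t}e^H\le\eta^2/4.$$
Finally, replacing one factor at a time gives $\|\bigotimes_b\hat e_b-\bigotimes_be_b\|\le\eta/2$. □

## C Proof of Theorem 3

If some $G_b$ is empty, take $w=0$ and $G^\circ=\emptyset$. Otherwise $V_b=\mu(G_b)>0$ for all $b$. Let $G_b^\circ$ come from the sketch of $G_b$, and put
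$$r_b=1_{G_b}/\sqrt{V_b},\qquad r_b^\circ=1_{G_b^\circ}/\sqrt{V_b}.$$
By hypothesis there are $u_b\in W_b$ with
$$\|u_b-r_b^\circ\|\le\sqrt\sigma,\qquad P\big((u_b-r_b)^2>\sigma q_b\big)\le\sigma.\tag{8}$$
Let $G_I,G_I^\circ,V_I,r_I,r_I^\circ$ denote the products over $b\in I$. Empty products of functions or numbers equal one.

**Live intervals.** Let $E_I=\{f_I\ge1/(8AV_I)\}$. Call $I$ *live* if $\mu(G_I^\circ\cap E_I)\ge\eta V_I$, and *dead* otherwise.

Suppose $I$ is live. Then $\prod_{b\in I}\|r_b^\circ\|^2\ge\eta$. No factor exceeds one, so each $\|r_b^\circ\|\ge\sqrt\eta$. The unit vector $e_b=r_b^\circ/\|r_b^\circ\|$ is therefore within $2\sqrt{\sigma/\eta}=\eta/(2k)$ of $u_b/\|u_b\|$. Also,
$$\Big\langle\sqrt{f_I},\bigotimes_{b\in I}e_b\Big\rangle\ge\langle\sqrt{f_I},r_I^\circ\rangle\ge\frac{\eta V_I}{\sqrt{8AV_I}\sqrt{V_I}}=\omega.$$
These functions are determined before step 3 is run, so Lemma 3 applies. Since $\|r_I^\circ\|\le1$, it gives $w_I\in Y_I$ with
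$$\|w_I-r_I^\circ\|\le\eta.\tag{9}$$
With probability at least $1-\delta$, this holds for every live $I$ and all calls to Lemma 2 succeed. Assume so, and put $w_\emptyset=1$.

Call $I=[a,b]$ *reached* if $[a,j]$ is live for all $a\le j<b$. For a reached interval define $v_I=w_{I^-}\otimes u_b\in U_I$. Since $\sqrt\sigma\le\eta/2$, (8) and (9) give
$$\|v_I-r_I^\circ\|\le\eta+(1+\eta)\sqrt\sigma\le2\eta.$$
In particular $\|v_I\|^2\le2$. If $I$ is live, then $\|w_I\|^2\le2$ and $\|w_I-v_I\|\le3\eta$. If $I$ is dead, then $\|v_I1_{E_I}\|\le\sqrt\eta+2\eta\le2\sqrt\eta$.

**Good points.** By (8) and Lemma 2, the following inequalities hold outside a set of $P$-mass at most $k\sigma+3\kappa k^2\le\tau$:
$$(u_b-r_b)^2\le\sigma q_b\qquad\text{for all }b;\tag{10}$$
$$w_I^2\le2Af_I',\qquad(w_I-v_I)^2\le9A\eta^2f_I'\qquad\text{for reached live }I;\tag{11}$$
$$v_I^2\le2Af_I,\qquad v_I^21_{E_I}\le10A\eta\,g_I\qquad\text{for reached dead }I.\tag{12}$$
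For the rest of the proof, all functions are evaluated at a fixed point $x$ satisfying (10) to (12). Put $\theta=8\sqrt{A\eta}$.

**One step.** Let $I=[a,b]$ be reached. Then $I^-$ is empty, or reached and live. By (10) and (11),
$$(v_I-w_{I^-}r_b)^2\le2A\sigma f'_{I^-}q_b\le6A\sigma c_I.\tag{13}$$
If $I$ is live, combining (13) with (11) yields
$$|w_I-w_{I^-}r_b|\le\big(\sqrt{6A\sigma}+\eta\sqrt{27A}\big)\sqrt{c_I}\le\theta\sqrt{c_I}.\tag{14}$$

If $I$ is dead, we claim that
$$r_I\le2|v_I-r_I|+2\sqrt{10A\eta\,g_I}.$$
This is clear if $r_I=0$ or $v_I<r_I/2$. In the remaining case $r_I^2=1/V_I$ and $v_I\ge r_I/2$. The first part of (12) then gives $f_I\ge1/(8AV_I)$, so $x\in E_I$. The second part gives $r_I\le2v_I\le2\sqrt{10A\eta\,g_I}$, proving the claim. Using (13), $g_I\le3c_I$ and $\sqrt{6A\sigma}+\sqrt{30A\eta}\le\theta$, we obtain
$$r_I\le2|w_{I^-}-r_{I^-}|\,r_b+2\theta\sqrt{c_I}.\tag{15}$$

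**Summing the steps.** Let $z_a=w_{[a,k]}$ if all the intervals $[a,b]$ are live, and let $z_a=0$ otherwise. We claim that
$$|z_a-r_{[a,k]}|\le2\theta\sum_{b=a}^k\sqrt{c_{[a,b]}}\;r_{[b+1,k]}.\tag{16}$$
Indeed, if $[a,a],\dots,[a,j]$ are live, telescoping (14) gives
$$|w_{[a,j]}-r_{[a,j]}|\;r_{[j+1,k]}\le\theta\sum_{b=a}^j\sqrt{c_{[a,b]}}\;r_{[b+1,k]}.$$
This also holds trivially for $j=a-1$. If no $[a,b]$ is dead, take $j=k$. Otherwise let $[a,j+1]$ be the first dead interval. Multiply (15) for this interval by $r_{[j+2,k]}$ and apply the last display. This proves (16).

**Paying for a fresh start.** We show by backward induction on $a$ that
$$(z_a-r_{[a,k]})^2\le\tau Q_a\qquad\text{and}\qquad r_{[a,k]}^2\le24kA\,Q_a.\tag{17}$$
The second inequality holds for $a=k+1$. Suppose it holds for all indices above $a$. By (16), Cauchy–Schwarz, (6) and (5),
$$(z_a-r_{[a,k]})^2\le4\theta^2k\sum_{b=a}^kc_{[a,b]}\cdot24kA\,Q_{b+1}=6144\,k^3A^2\eta\,Q_a=\tau Q_a.$$
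Moreover, $Q_a\ge c_{[a,k]}/k\ge f'_{[a,k]}/(3k)$, so (11) gives $z_a^2\le6kA\,Q_a$. Therefore
$$r_{[a,k]}^2\le2z_a^2+2\tau Q_a\le24kA\,Q_a,$$
which completes the induction.

Take $w=\sqrt{V_{[1,k]}}\,z_1$. Condition (4) is the first part of (17) with $a=1$. If all the intervals $[1,b]$ are live, (3) follows from (9) with $G^\circ=G_{[1,k]}^\circ$. Otherwise $w=0$, and (3) holds with $G^\circ=\emptyset$. □

## D Proof of Proposition 1

Let $\tau=(\gamma/16)^2$ and $V=\mu(G^*)$. Let $\psi$ be the basis of $W$, and let $\Phi$ be the block diagonal matrix with the scalar block $q$ and the block $\psi\psi^\top$. For $M\succeq0$, the function $F_M=\operatorname{tr}(M\Phi)$ is a nonnegative step function with $\int F_M\,d\mu\le\operatorname{tr}M$. Define its *coverage* by
$$\mathcal C(M)=\mathbf E_P\max\{1_Z,\min(1,F_M)\}=\int_0^1P\big(Z\cup\{F_M>u\}\big)\,du.$$
The sets in this integral form a class whose VC dimension is polynomial in $\dim W$. Take a sample of polynomial size $n$ such that, with probability $1-\delta/5$, the empirical coverage $\widehat{\mathcal C}$ is uniformly within $\gamma$ of $\mathcal C$.

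**A good solution exists.** With $w$ from Definition 2, choose $M^\circ\succeq0$ so that
$$F_{M^\circ}=(1+\sqrt\tau)\big(w^2+\sqrt\tau\,Vq\big),\qquad\operatorname{tr}M^\circ=(1+\sqrt\tau)\big(\|w\|^2+\sqrt\tau\,V\big).$$
By (3), $\|w\|\le(1+\sqrt\tau)\sqrt V$. Hence $T^\circ:=\operatorname{tr}M^\circ\le(1+\sqrt\tau)^4V\le e^{\gamma/4}V$.

For every real number $y$,
$$1\le(1+\sqrt\tau)y^2+(1+1/\sqrt\tau)(1-y)^2.$$
So (4) shows that $F_{M^\circ}\ge1$ on $G^*$, outside mass $\tau$. Thus $\mathcal C(M^\circ)\ge\alpha-2\gamma$ and $\widehat{\mathcal C}(M^\circ)\ge\alpha-3\gamma$.

**Finding a solution.** We compute $M\succeq0$ with
$$\widehat{\mathcal C}(M)\ge\alpha-5\gamma,\qquad\operatorname{tr}M\le e^{\gamma/4}T^\circ.\tag{18}$$
This is a convex problem. The following details remove any dependence of the running time on the scale of $V$.

For each sample point $X_i\notin Z$, let $\lambda_i=\|\Phi(X_i)\|_{\rm op}$. If $\lambda_i>0$, let $M_i$ be $1/\lambda_i$ times the projection on a top eigenvector of $\Phi(X_i)$, so that $F_{M_i}(X_i)=1$.

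The points with $T^\circ\lambda_i<\gamma$ contribute at most $\gamma$ to $\widehat{\mathcal C}(M^\circ)$. If there are no others outside $Z$, then $M=0$ satisfies (18). Otherwise let $\lambda$ be the least $\lambda_i$ with $T^\circ\lambda_i\ge\gamma$. The matrix $\sum_{\lambda_i\ge\lambda}M_i$ has trace at most $n/\lambda$ and empirical coverage at least $\alpha-4\gamma$. So this coverage is attainable with the trace budget
$$\min(T^\circ,n/\lambda)\in[\gamma/\lambda,\ n/\lambda].$$

Try all budgets $T$ in geometric grids of ratio $e^{\gamma/8}$ covering the intervals $[\gamma/\lambda_i,n/\lambda_i]$. For each $T$, cover the points with $T\lambda_i>8n/\gamma$ by their matrices $M_i$, whose total trace is at most $\gamma T/8$. The coverage of the other points is concave in $M/T$, with a polynomial Lipschitz constant. Projected subgradient ascent maximizes it to within $\gamma$ over $\{M\succeq0:\operatorname{tr}M\le T\}$ in polynomial time. Add the two parts to obtain a candidate.

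Among these candidates and $M=0$, select one of least trace with $\widehat{\mathcal C}\ge\alpha-5\gamma$. It satisfies (18).

**Rounding.** Write $F=F_M$ and $T=\operatorname{tr}M$. We have $\mathcal C(M)\ge\alpha-6\gamma$ and $T\le e^{\gamma/2}V$.

Divide each gap of the first coordinate into $K=\lceil8\gamma^{-4}\log(5/\delta)\rceil$ equal parts. This divides the complement of $Z$ into strips $S_i$. Each has mass at most $\beta$. Because $F$ is a step function, each also has $t_i:=\int_{S_i}F\,d\mu\le T/K$. Draw independent thresholds $\Theta_i$, uniform on $[\gamma,1+2\gamma]$, and return
$$\widehat G=Z\cup\bigcup_i\{x\in S_i:F(x)\ge\Theta_i\}.$$
A point outside $Z$ is included with probability at least $\min(1,F)-2\gamma$ and at most $F/(1+\gamma)$.

The expected mass of $\widehat G$ is therefore at least $\alpha-8\gamma$. Since $\sum_iP(S_i)^2\le\beta$, Hoeffding's inequality gives $P(\widehat G)\ge\alpha-9\gamma\ge\alpha-\epsilon$, except with probability $e^{-2\gamma^2/\beta}\le\delta/5$.

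If $T=0$, then $\mu(\widehat G)=0$. Otherwise the volume contributed by $S_i$ lies in $[0,t_i/\gamma]$, and $\sum_it_i^2\le T^2/K$. Except with probability $e^{-K\gamma^4/8}\le\delta/5$, Hoeffding's inequality gives
$$\mu(\widehat G)\le\frac{T}{1+\gamma}+\frac{\gamma T}4\le\Big(1-\frac\gamma2\Big)T\le V.\qquad\square$$

## E Proof of Theorem 2

Let $\ell=\lfloor\log_2d\rfloor$. Give every node of depth less than $h-1$ exactly $\ell$ children. Distribute the coordinates as evenly as possible among the $\ell^{h-1}$ nodes of depth $h-1$. Let $\mathcal S$ consist of the sets of coordinates with exactly $\ell$ elements in each of these groups. For large $d$ and some $c_h'>0$,
$$|\mathcal S|\ge\big(\lfloor d/\ell^{h-1}\rfloor/\ell\big)^{\ell^h}\ge\exp\big(c_h'\log^{h+1}d\big).$$

For $S\in\mathcal S$, let $\chi_S(x)=\prod_{j\in S}(2\cdot1_{\{x_j\ge1/2\}}-1)$. These functions are orthonormal. At every internal node $J$, exactly $\ell$ children meet $S$. So each set $\{\chi_{S\cap J}=\pm1\}$ is a disjoint union of $2^{\ell-1}\le d$ products, whose factors are such sets or full intervals. By induction, $\{\chi_S=1\}\in\mathcal G$.

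Let $P_S$ have density $1+0.8\chi_S$. The set $\{\chi_S=1\}$ has mass $0.9$ and volume $1/2$. A successful output $G$ therefore has $\mu(G)\le0.6$ and $P_S(G)\ge0.8$, which forces $\langle1_G,\chi_S\rangle\ge1/4$. By Bessel's inequality, a given $G$ is successful for fewer than $10$ sets $S$.

Fix the random choices of the algorithm, and consider the run in which each query $\varphi$ is answered by $\int\varphi\,d\mu$. By Bessel's inequality again, each answer is within $\zeta$ of $\mathbf E_{P_S}\varphi$ for all but at most $\zeta^{-2}$ sets $S$. Let the oracle for $P_S$ give this answer whenever it is valid. Then the algorithm follows this same run for all but $Q\zeta^{-2}$ sets $S$, so it succeeds for at most $Q\zeta^{-2}+10$ of them. Averaging over the random choices gives $Q\zeta^{-2}+10\ge|\mathcal S|/2$. □
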